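# On restoring band-limited signals at a fixed sampling rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which noise a band-limited signal of finite energy can be restored consistently when the sampling step stays fixed and only the record grows. The noise is independent and identically distributed, with a known law of finite variance. Let θ be the Nyquist rate divided by the sampling rate. Restoration is possible if θ is below the mass of the atoms of the noise law, and impossible if θ is above the mass of its singular part. In particular, no fixed rate suffices for any noise with a density. We then let the noise samples be multiplied by known factors from an arbitrarily short interval. For almost every sequence of factors, the critical value of θ is one minus the lower Rényi information dimension of the noise. The impossibility results apply to all measurable estimators. Rates of convergence are also given.

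**Keywords:** band-limited functions, cardinal expansion, singular noise, information dimension, consistency, critical sampling rate.

## 1. Introduction and Preliminaries

Let $BL(\Omega)$ be the class of real square integrable signals with spectrum in $[-\Omega,\Omega]$. For $\tau\le\pi/\Omega$ each such signal is the sum of its cardinal series

$$f(t)=\sum_k f(k\tau)s_k(t),\qquad s_k(t)=\operatorname{sinc}\big(\pi(t-k\tau)/\tau\big),\tag{1.1}$$

where $\operatorname{sinc}x=\sin x/x$. Substituting noisy samples into (1.1) does not give a consistent estimate. Pawlak and Rafajłowicz [1] constructed estimates $f_n$, based on $2n+1$ samples, for which

$$MISE(f_n)=\mathbf E\int (f_n(t)-f(t))^2\,dt\to0 .\tag{1.2}$$

They separate the sampling step from the step of the series and let the former tend to zero, and they regard this separation as necessary in the presence of noise. The later schemes of [2], [3] also use a vanishing step.

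The evidence for necessity, however, is the failure of particular linear estimates. Our aim is to find out for which noise a vanishing step is really needed, and how large a fixed step may be when it is not.

We consider the data

$$y_j=f(j\tau)+\sigma_jz_j,\qquad |j|\le n,\tag{1.3}$$

with $\tau$ fixed. The $z_j$ are independent, with a known common law $P$ of finite variance. The factors $\sigma_j\in[1,2]$ are known, and $\sigma_j\equiv1$ gives the model of [1] with i.i.d. noise. "Almost every $\sigma$" refers to independent $\sigma_j$ uniform on $[1,1+\eta]$, for any fixed $\eta\in(0,1]$. The expectation in (1.2) is taken with $\sigma$ fixed.

We say that *restoration is possible* if some sequence of estimates satisfies (1.2) for every $f\in BL(\Omega)$. We say that it is *impossible* if no sequence of measurable estimates converges in $L^2(\mathbb R)$ to every such $f$, even in probability.

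Put $\theta=\Omega\tau/\pi$. Let $\rho_a$ be the total mass of the atoms of $P$, and $\rho_s$ the mass of its whole singular part, atoms included. Let $H(m)$ be the entropy in bits of $\lfloor2^mz_0\rfloor$. Rényi's information dimensions [4] are

$$\underline d=\liminf_{m\to\infty} H(m)/m,\qquad \overline d=\limsup_{m\to\infty} H(m)/m .$$

Our two main results are the following.

- For **every** $\sigma$, restoration is possible if $\theta<\rho_a$ and impossible if $\theta>\rho_s$ (Theorem 1). This determines the critical rate for all laws without a singular continuous part.
- For **almost every** $\sigma$, with no further condition on $P$, restoration is possible if $\theta<1-\underline d$ and impossible if $\theta>1-\underline d$ (Theorem 2).

For noise with finite Fisher information, impossibility is classical, because two signals never generate mutually singular data (Kakutani [5], Shepp [6]). Lev, Peled and Peres [7] study perfect recovery of general classes of sequences in Gaussian noise. Comparing two signals cannot prove Theorem 1: Corollary 2 gives a density for which any two signals can be told apart with certainty, although restoration is impossible.

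On the positive side, exact removal of sparse noise goes back to Logan, see [8], and to Wolf [9] for finite blocks. Romanov and Ordentlich [10] recover a finite-energy signal from its samples modulo a constant at any rate above the Nyquist rate, which covers lattice noise. The direct half of Theorem 1 is in the spirit of these works.

Information dimension entered analog compression through Wu and Verdú [11]. The closest work to Theorem 2 that we know is [11] together with its extension to signal separation by Stotz et al. [12]. These papers treat finite vectors and freely chosen or generic measurement matrices. Their matching converses concern discrete-continuous mixtures or regular decoders. Here the signal space is prescribed and infinite-dimensional, only one scalar per sample is generic, and the converse has neither restriction. Averaging over the factors follows the idea of Kaufman's proof [13] of Marstrand's projection theorem.

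From now on $\tau=1$, so that $\Omega=\pi\theta$. Unless stated otherwise $\theta<1$, and then $\|f\|^2=\sum_jf(j)^2$. Logarithms are to base 2. Constants $C,c>0$ may depend on $P,\eta,\theta$ and other fixed parameters. Statements involving the integer $L$ are made for all sufficiently large $L$.

## 2. The Estimators

Both estimators search for a signal whose residuals look like the noise. For an integer $L$ put

$$w=\lceil L^{2/3}\rceil,\qquad \Delta=L^{0.7}.$$

The *blocks* are the sets $b_m=[mw,(m+1)w)\cap\mathbb Z$. Suppose that certain vectors in $\mathbb R^w$ have been declared *regular*. A *candidate at $k$* is a signal $f^*\in BL(\Omega)$ with $\|f^*\|\le\log L$ whose residuals $(y_j-f^*(j))/\sigma_j$ are regular on each of the sets $k+b_m$, $|m|\le L$.

Let $c_k$ be the supremum of $f^*(k)$ over the candidates at $k$, or zero if there are none. The estimate is

$$\sum_{|k|\le N}c_ks_k(t),\qquad N=\min(L^4,\lfloor n/2\rfloor).\tag{2.1}$$

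We shall have $L\le\sqrt n$, so for large $n$ only the data (1.3) are used.

For the first estimate, $\hat f$, assume $\theta<\rho_a$. Fix $\varepsilon>0$ and a finite set $\Lambda$ with $P(\Lambda)\ge\theta+4\varepsilon$. A vector is regular if at least $(\theta+3\varepsilon)w$ of its coordinates lie in $\Lambda$. We take $L=\lfloor\sqrt n\rfloor$ and denote the coefficients by $\hat c_k$.

For the second estimate, $\tilde f$, fix $\kappa$ with $\underline d<\kappa<1-\theta$. Let $L$ minimize $H(m)-\kappa m$ over $0\le m\le\sqrt n$. Then $L\to\infty$ and

$$H(L)-H(L-u)\le\kappa u,\qquad u=0,\dots,L.\tag{2.2}$$

Let $P_m(x)$ be the $P$-measure of the half-open dyadic cell of length $2^{-m}$ containing $x$. A vector $(x_j)$ is regular if all $P_L(x_j)>0$ and

$$\sum_j\log\frac{P_{L-u}(x_j)}{P_L(x_j)}\le\kappa wu+w\Delta,\qquad u=0,\dots,L.\tag{2.3}$$

The coefficients are denoted by $\tilde c_k$.

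In both cases the regular vectors form a countable union of compact sets. The values of the ball $\|f^*\|\le\log L$ at finitely many sites form a compact set. Hence the coefficients are Borel functions of the data.

## 3. Consistency

We begin with two deterministic lemmas. They will be applied to the band in the direct part, and to the complementary frequencies in the converse.

Let $E$ be a closed arc of $\mathbb R/2\pi\mathbb Z$ of length $2\pi\beta$, $0<\beta<1$, centred at $0$ or at $\pi$. A *test vector* is a real, finitely supported sequence $v$ such that

$$\sum_j|v_j|\le1,\qquad \Big|\sum_jv_je^{\mathrm ij\omega}\Big|\le2^{-4L}\quad(\omega\in E).$$

If $E=[-\pi\theta,\pi\theta]$ and $g\in BL(\Omega)$, Parseval's formula gives

$$|\langle v,g\rangle|=\Big|\sum_jv_jg(j)\Big|\le2^{-4L}\|g\|.\tag{3.1}$$

**Lemma 1:** *Let $0<\alpha<1-\beta$. There are a constant $C_1$ and a multiple $R$ of $w$, with $L\le R\le C_1L$, having the following property. Let $A\subset\mathbb Z$ have at most $\lceil\alpha w\rceil$ points in each block, let $A'\subset\mathbb Z$ have at most $L$ points, and let $j\in\mathbb Z$. Then some test vector $v$ is supported in $(j-R,j+R)$, vanishes on $(A\cup A')\setminus\{j\}$, and satisfies*
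$$v_j\ge L^{-C_1(w+|A'|)}.$$

**Proof.** Translate the sites and blocks so that $j=0$. By alternating the signs of $v$ we may assume that $E$ is centred at $\pi$. Put $\delta=(1-\beta-\alpha)/3$, and let $R$ be the least multiple of $w$ not below $8L/(\pi\delta)$.

Split $A\cap(-R,R)\setminus\{0\}$ into $\lceil\alpha w\rceil$ sets $A_p$, each with at most one point per block. For a point $a$, let $a^*$ be the left end of its block minus $1/2$. All the $a^*$ lie in one progression $t_0+w\mathbb Z$, and $|a-a^*|<w$. The function

$$G_p(t)=\sin\frac{\pi(t-t_0)}w\prod_{a\in A_p}\frac{t-a}{t-a^*}$$

is entire, of exponential type $\pi/w$.

On the line $\operatorname{Im}t=w$ we have $\sum_aw/|t-a^*|\le C\log L$, so $|G_p|\le L^C$ there. By the Phragmén–Lindelöf theorem a bound of the same form holds on $\mathbb R$. Moreover,

$$|G_p(0)|\ge w^{-1}\prod_{a\in A_p}(1+w/|a|)^{-1}\ge L^{-C},$$

because at most three of the $a$ satisfy $|a|<w$, and the sum of $w/|a|$ over the others is at most $C\log L$.

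Now put

$$g(t)=\operatorname{sinc}^{4L}\Big(\frac{\pi\delta t}{4L}\Big)\prod_p\frac{G_p(t)}{G_p(0)}\prod_{a\in A'\setminus\{0\}}\Big(1-\frac ta\Big).$$

Then $g(0)=1$, and $g$ has type less than $\pi(1-\beta)$. For real $t$,

$$|g(t)|\le L^{C(w+|A'|)}\cdot\begin{cases}1,&|t|<R,\\ 2^{-4L}(R/|t|)^2,&|t|\ge R.\end{cases}$$

By Poisson summation, $\sum_kg(k)e^{\mathrm ik\omega}=0$ on $E$. For $C_1$ large enough, the required vector is $v_k=L^{-C_1(w+|A'|)}g(k)$ for $|k|<R$, and zero elsewhere. ∎

Next fix $0<\kappa<1-\beta$, and take $R$ from Lemma 1 with $\alpha=(\kappa+1-\beta)/2$. Define windows and shells by

$$W_q=[-qR,qR)\cap\mathbb Z,\qquad V_q=W_q\setminus W_{q-1},\qquad 1\le q\le K=\lceil L^{0.15}\rceil .$$

A *profile* is a vector $\ell$ of integers in $[0,3L]$, indexed by a window $W=W_q$ with $2\le q\le K$, such that:

- $\ell_0>L/2$;
- each of $V_1,\dots,V_{q-1}$ contains an entry larger than $L^{0.95}$;
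- $V_q$ contains no such entry, unless $q=K$.

Every integer vector in $[0,3L]^{W_K}$ with $\ell_0>L/2$ has exactly one restriction that is a profile. Note that $\Delta|W_K|=O(L^{1.85})$, and that the number of profiles is at most $2^{O(L^{1.85})}$.

For a profile $\ell$, let $X(\ell)$ be the set of $x\in\mathbb R^W$ satisfying

$$2^{\ell_j-3}\le\max(|x_j|,1)\le2^{\ell_j+3}\quad(j\in W),\tag{3.2}$$

$$|\langle v,x\rangle|\le2^\Delta\quad\text{for every test vector }v\text{ supported in }W.\tag{3.3}$$

**Lemma 2:** *For each profile there are integers $u_b$, indexed by the blocks $b\subset W$, such that $0\le u_b\le\max_{j\in b}\ell_j$ and*

$$\log\operatorname{vol}X(\ell)\le\sum_b\Big(\sum_{j\in b}\min(\ell_j,u_b)-\kappa wu_b\Big)-L^{1.9}.\tag{3.4}$$

**Proof.** We may assume $X(\ell)\ne\emptyset$. In each block $b\subset W_{q-1}$ select $\lceil\alpha w\rceil$ sites with the largest entries, and let $u_b$ be the smallest selected entry. Let $A$ be the set of all selected sites. Put $u_b=0$ for $b\subset V_q$, and $U=w\sum_bu_b$.

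Fix the coordinates outside $A$. By Lemma 1 and (3.3), each $x_j$ with $j\in A$ is confined to an interval of length $2^{\Delta+1}L^{C_1w}\le2^{2\Delta}$. Hence

$$\log\operatorname{vol}X(\ell)\le\sum_{j\in W\setminus A}\ell_j+O(L^{1.85}).$$

For $b\subset W_{q-1}$ we have $\sum_{b\setminus A}\ell_j=\sum_b\min(\ell_j,u_b)-\lceil\alpha w\rceil u_b$. It is therefore enough to prove that, uniformly over profiles,

$$L^{1.9}+\sum_{j\in V_q}\ell_j=o(U).\tag{3.5}$$

Suppose that $\ell_j=\lambda>L^{0.95}$ and that all sites of $(j-R,j+R)$ lie in $W_{q-1}$. Let $A'$ be the union of the blocks that meet this interval and have $u_b\ge\lambda/2$. If $|A'|\le\lambda/(4C_1\log L)$, then Lemma 1, applied to a point of $X(\ell)$, gives

$$L^{-C_1w}\,2^{-\lambda/4}\,2^{\lambda-3}\le2^\Delta+2^{\lambda/2+3},$$

which is false. So the blocks meeting $(j-R,j+R)$ contribute at least $c\lambda^2/\log L$ to $U$.

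Taking $j=0$ gives $U\ge cL^2/\log L$. If $q<K$, the sum in (3.5) is $O(L^{1.95})$, and we are done.

If $q=K$, take one large entry in each of $V_3,V_6,\dots$, with indices at most $K-2$. The corresponding families of blocks are disjoint, so $U\ge cKL^{1.9}/\log L\ge cL^{2.05}/\log L$. The sum in (3.5) is $O(L^2)$, and (3.5) follows again. ∎

**A. Error of the coefficients:** In this paragraph $E=[-\pi\theta,\pi\theta]$ and $\|f\|\le\log L$. The exceptional events below do not depend on $f$. By translation it suffices to prove the lemmas for $k=0$.

**Lemma 3:** *Let $\theta<\rho_a$. For every $\sigma$, we have $|\hat c_k-f(k)|\le2^{-L}$ outside an event of probability at most $\exp(-L^{1/2})$.*

**Proof.** Choose $\delta>0$ smaller than all distances between points of $\Lambda$, and such that $0<\operatorname{dist}(z_j,\Lambda)\le\delta$ has probability at most $\varepsilon/2$. Call such a site a near miss. By Hoeffding's inequality [14], outside an event of the stated probability each block $b_m$, $|m|\le L$, has regular noise and at most $\varepsilon w$ near misses. In particular $f$ is a candidate.

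Let $f^*$ be any candidate and $g=f-f^*$. Its residuals are $z_j+g(j)/\sigma_j$. At most $(2\log L/\delta)^2\le\varepsilon w$ sites have $|g(j)|>\delta$. Thus each of our blocks has at least $(\theta+\varepsilon)w$ sites at which the residual lies in $\Lambda$, $|g(j)|\le\delta$, and there is no near miss. At these sites $z_j\in\Lambda$, and so $g(j)=0$.

Apply Lemma 1 with $\alpha=1-\theta-\varepsilon$, taking for $A$ the remaining sites of these blocks. By (3.1), $|g(0)|\le L^{C_1w}2^{-4L}\|g\|\le2^{-L}$. ∎

**Lemma 4:** *Let $\underline d<\kappa<1-\theta$, and let $L$ satisfy (2.2). Then $|\tilde c_k-f(k)|\le2^{-L/3}$ outside an event whose probability, over $\sigma$ and $z$ jointly, is at most $\exp(-L^{1/16})$.*

**Proof.** The variable $Z=\log(P_{L-u}(z_0)/P_L(z_0))$ is nonnegative, and $\mathbf EZ\le\kappa u$ by (2.2). Since $\mathbf E2^Z\le2^u$, it exceeds $2L$ with probability at most $2^{-L}$. Hoeffding's inequality for $\min(Z,2L)$ shows that the noise is regular on all $2L+1$ blocks, except with probability

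$$CL^2\big(w2^{-L}+\exp(-L^{1/15}/2)\big).$$

When it is regular, $f$ is a candidate.

Fix $z$. Suppose that some candidate $f^*$ has $|g(0)|>2^{-L/3}$, where $g=f-f^*$. Put

$$a_j=\lfloor2^L(z_j+g(j)/\sigma_j)\rfloor-\lfloor2^Lz_j\rfloor,\qquad \ell_j=\lceil\log\max(|a_j|,1)\rceil .$$

Then $|\sigma_ja_j-2^Lg(j)|\le2$, so $\ell_j\le L+\log L$ and $\ell_0>L/2$. Restrict $\ell$ to its profile, with window $W$. The integer vector $a\in\mathbb Z^W$ has two properties:

(i) the cells of length $2^{-L}$ with indices $\lfloor2^Lz_j\rfloor+a_j$ are regular on every block of $W$;

(ii) $|\sum_jv_j\sigma_ja_j|\le3$ for every test vector supported in $W$, by (3.1).

For a given profile with entries at most $L+\log L$, we bound the probability over $\sigma$ that such an $a$ exists.

First we count the vectors with property (i). In a block $b$ put $u=\min(u_b,L)$, so that $u_b-u\le\log L$. At the site $j$, the coarser cell of length $2^{u-L}$ can be chosen in at most $4\cdot2^{(\ell_j-u)_+}$ ways. Given the coarser cells, each regular refinement has conditional probability at least $2^{-\kappa wu-w\Delta}$ by (2.3), so there are at most $2^{\kappa wu+w\Delta}$ of them. The logarithm of the count is thus at most

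$$\sum_b\Big(\sum_{j\in b}(\ell_j-u_b)_++\kappa wu_b\Big)+O(L^{1.85}).\tag{3.6}$$

Now fix $a$. Put $x_j=\sigma_ja_j+\zeta_j$, with auxiliary independent $\zeta_j$ uniform on $[0,1/2]$. The $x_j$ are independent, with densities at most $(2/\eta)2^{-\ell_j}$. Property (ii) implies $x\in X(\ell)$, so it has probability at most

$$(2/\eta)^{|W|}\,2^{-\sum_j\ell_j}\operatorname{vol}X(\ell).$$

Combine this with (3.4) and (3.6), using $\ell_j=(\ell_j-u_b)_++\min(\ell_j,u_b)$. After summation over profiles, the probability is at most $2^{-L^{1.9}+O(L^{1.85})}$. ∎

**B. Smoothing of the noise:** For the converse we draw the signal at random. We show that the law of the data then hardly changes when a small Gaussian noise is added at every site.

Let $\rho$ stand for either $\rho_s$ or $1-\underline d$, and fix $\rho<\kappa<\theta_1<\theta_2<\theta<1$. In this paragraph $E=\{\pi\theta_1\le|\omega|\le\pi\}$, so that $1-\beta=\theta_1$. The norm of a signed measure is its total variation.

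We use smooth cutoffs with values in $[0,1]$ whose inverse Fourier transforms are $O(\exp(-|t|^{1/2}))$. Gevrey cutoffs of order $3/2$ have this property. Let $\varphi$ be the inverse transform of an even cutoff equal to one on $[-\pi\theta_1,\pi\theta_1]$ and supported in $[-\pi\theta_2,\pi\theta_2]$. With independent standard normal $\gamma_k$ put

$$\Phi(t)=\sum_k\frac{\gamma_k}{1+|k|}\varphi(t-k),\qquad Y_j=\Phi(j)+\sigma_jz_j .$$

Almost surely $\Phi\in BL(\pi\theta_2)$.

Here $L$ runs through the powers of two. Let $N_L$ have independent centred normal entries of standard deviation $2^{-L}$ at the sites $|j|\le L^3$, and zeros elsewhere. These vectors are independent of each other and of $Y$. Put $T_L=N_L+N_{2L}+N_{4L}+\cdots$.

Fix a site $k$ with $|k|\le L^3$, and translate blocks, windows and profiles by $k$. Let $J=[-n,n]\cap\mathbb Z$ with $n\ge2L^3$, and let $\mu$ be the law of $Y+T_{2L}$ on $J$.

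**Lemma 5:** *Let $W$ be one of the windows. Let $Q$ be the conditional covariance of $\Phi+T_{2L}$ on $W$, given its values on $J\setminus W$. Then $Q_{jj}\le C$, and for every test vector $v$ supported in $W$,*

$$\langle v,\xi\rangle^2\le L^8\,\xi^TQ\xi,\qquad \xi\in\mathbb R^W .$$

**Proof.** The unconditional variances are bounded, which gives the first claim.

Let $\xi$ be supported in $J$, and put $e=v-\varphi*v$, with discrete convolution. Then $\langle v,\xi\rangle=\langle v,\varphi*\xi\rangle+\langle e,\xi\rangle$. We have

$$\operatorname{var}\langle\Phi,\xi\rangle=\sum_j(1+|j|)^{-2}(\varphi*\xi)_j^2,$$

and $v$ is supported in $[-2L^3,2L^3]$. Hence $\langle v,\varphi*\xi\rangle^2\le9L^6\operatorname{var}\langle\Phi,\xi\rangle$.

Let $t_j$ be the standard deviation of $T_{2L}$ at $j$. For $|j|\le8L^3$ we have $t_j\ge2^{-2L}$, while $\|e\|_2\le2^{-4L}$ by Parseval's formula. For $|j|>8L^3$,

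$$t_j\ge2^{-2|j|^{1/3}},\qquad |e_j|\le C\exp(-|j/2|^{1/2}).\tag{3.7}$$

So $\sum e_j^2/t_j^2\le1$, and $\langle e,\xi\rangle^2\le\operatorname{var}\langle T_{2L},\xi\rangle$.

It follows that $\langle v,\xi\rangle^2\le L^8\operatorname{var}\langle\Phi+T_{2L},\xi\rangle$. Minimizing over the coordinates of $\xi$ in $J\setminus W$ leaves the left side unchanged and turns the variance into the conditional variance. ∎

Let $\chi$ be an even cutoff equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $S_j^m$ multiply the Fourier transform of a measure by $\chi(2^{-m}\xi_j)$. These operators commute and have norm at most $C$. For a one-dimensional normal law,

$$\|(1-S^m)\mathcal N(0,s^2)\|\le C\exp(-(2^ms)^2/4),\qquad 2^ms\ge1 .\tag{3.8}$$

This follows by scaling from the inequality $\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)$.

**Lemma 6:** *We have $\|\mu-S_k^{L/2}\mu\|\le\epsilon_{L,k}(\sigma)$, where the bound does not depend on $n$ and*

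*(a) if $\rho=\rho_s$, then $\epsilon_{L,k}(\sigma)\le L^{-5}$ for every $\sigma$;*

*(b) if $\rho=1-\underline d$, then $\mathbf E\,\epsilon_{L,k}(\sigma)\le L^{-5}$.*

**Proof.** For a measure $\nu$ on $\mathbb R^W$, write $\nu_\sigma$ for its image under $(z_j)\mapsto(\sigma_jz_j)$. Let $\Gamma=\mathcal N(0,Q)$. Conditionally on the noise and on $\Phi+T_{2L}$ in $J\setminus W$, the coordinates outside $W$ are fixed. Those in $W$ are distributed as a translate of $(P^W)_\sigma*\Gamma$. To bound the effect on $\mu$ of a convolution operator acting in $W$, it therefore suffices to bound its effect on this measure.

*(a)* Take $W=W_1$, and note that $\alpha>\rho_s$. Choose $\lambda>1$ and $\delta>0$ such that

$$\lambda^{-\alpha}\big(1-\rho_s+\lambda(\rho_s+\delta)\big)<1 .$$

Convolving the absolutely continuous part of $P$ with a Fejér kernel, write $P=P'+P''$. Here $\|P'\|=1-\rho_s$, the transform of $P'$ is supported in some $[-B,B]$, and $\|P''\|\le\rho_s+\delta<1$.

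Expand $(P'+P'')^{\otimes w}$. By the choice of $\lambda$, the terms with more than $\alpha w$ factors $P''$ have total norm at most $e^{-cw}$. Deleting them in every block changes $P^W$ by at most $(1+e^{-cw})^{|W|}-1$. At most $2^{|W|}$ product measures remain, each of norm at most one.

Let $\nu$ be one of them, and $A$ the set of its factors $P''$. Take $v$ from Lemma 1 for this $A$ and the site $k$. Wherever the transform of $(1-S_k^{L/2})\nu_\sigma$ is nonzero, we have $|\xi_k|\ge2^{L/2}$ and $|\xi_j|\le B$ off $A$. There

$$|\langle v,\xi\rangle|\ge L^{-C_1w}2^{L/2}-B>2^{L/4+1}.$$

By Lemma 5, the image of $\mathcal N(0,L^{-8})$ under $t\mapsto tv$ is a convolution factor of $\Gamma$. By the last inequality, replacing $\mathcal N(0,L^{-8})$ by $(1-S^{L/4})\mathcal N(0,L^{-8})$ does not change $(1-S_k^{L/2})\nu_\sigma*\Gamma$. By (3.8), this measure has norm at most $C\exp(-2^{L/2}L^{-8}/4)$. Summing over $\nu$ proves (a).

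*(b)* We first discard atypical noise. Put $B_m(x)=P([x-2^{-m},x+2^{-m}])$ and

$$I(x,u)=\max_{0\le m\le u}\log^+\big(2^mB_m(x)\big)\in[0,u].$$

Let $Z=\sum_{m=0}^u2^{m-u}B_m(z_0)/P_u(z_0)$. Each summand has mean at most 3, as is seen by summing over the cells of length $2^{-u}$ and covering the interval in $B_m$ by three cells of length $2^{-m}$. Since $B_0\ge P_0$, we have $I(z_0,u)\le\log(2^uP_u(z_0)Z/P_0(z_0))$. Jensen's inequality gives

$$\mathbf EI(z_0,u)\le u-H(u)+H(0)+\log(3u+3)\le\kappa u+C .$$

Call the noise on a block $b$ *diffuse* if $|z_j|\le L^4$ on $b$ and

$$\sum_{j\in b}I(z_j,u)\le\kappa wu+w\Delta,\qquad u=0,\dots,3L .\tag{3.9}$$

By the inequalities of Chebyshev and Hoeffding, all blocks of $W_K$ are diffuse except with probability at most $L^{-6}$. Let $\mu'$ be the part of $\mu$ arising from the event that they all are.

Next we decompose by frequency. Put $D_j^0=S_j^0$ and $D_j^m=S_j^m-S_j^{m-1}$. Every coordinate in $W_K$ contains an independent normal summand of standard deviation $2^{-2L}$. By (3.8), applying $S_j^{3L}$ at any collection of these sites changes $\mu'$ by at most $\exp(-2^L)$.

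Expand $\prod_{j\in W_K}S_j^{3L}\mu'$, using $S_j^{3L}=\sum_{m\le3L}D_j^m$. The terms with index at most $L/2$ at the site $k$ add up to $S_k^{L/2}\prod_{j\ne k}S_j^{3L}\mu'$. Group the other terms by their profile, and write $D^\ell=\prod_{j\in W}D_j^{\ell_j}$. This gives

$$\|\mu-S_k^{L/2}\mu\|\le CL^{-6}+C^{|W_K|}\sum_\ell\|D^\ell\mu'\| .$$

For a profile with window $W$, let $\nu$ be $P^W$ restricted to diffuse noise. Diffuseness is a product condition over blocks. Hence $\|D^\ell\mu'\|\le\|h\|_1$, where $h=D^\ell(\nu_\sigma*\Gamma)$.

The integral of $|h|$ outside $[-2^\Delta,2^\Delta]^W$ is at most $C^{|W|}\exp(-2^{\Delta/3})$, because $|z_j|\le L^4$, $Q_{jj}\le C$, and the kernels have the stated decay. Inside this cube we use the Cauchy–Schwarz inequality and Plancherel's theorem. The multiplier of $D^\ell$ is bounded by one and is supported where (3.2) holds. Where (3.3) fails, $|\hat\Gamma|^2\le\exp(-2^{2\Delta}L^{-8})$ by Lemma 5. Writing $\sigma\xi=(\sigma_j\xi_j)$, we obtain

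$$\|\mu-S_k^{L/2}\mu\|\le CL^{-6}+2^{CL^{1.85}}\sum_\ell\Big(\int_{X(\ell)}|\hat\nu(\sigma\xi)|^2d\xi\Big)^{1/2}.\tag{3.10}$$

The right side does not depend on $n$, and we take it as $\epsilon_{L,k}(\sigma)$.

It remains to average over $\sigma$. The density of $\sigma_j$ is at most $C\operatorname{sinc}^2(s/2)$, a function whose transform is bounded and supported in $[-1,1]$. Integrating against these majorants and expanding the square gives

$$\mathbf E|\hat\nu(\sigma\xi)|^2\le C^{|W|}\sup_{z\ \mathrm{diffuse}}\prod_{j\in W}P\{x:|\xi_j|\,|x-z_j|\le1\}.$$

Let $\xi\in X(\ell)$ and $j\in b$, with $u_b$ from Lemma 2. Put $m=\min(\ell_j,u_b)-4$. If $m\ge0$, then $|\xi_j|\ge2^m$, so the $j$th factor is at most $2^{I(z_j,u_b)-m}$. For $m<0$ this bound is trivial. By (3.9),

$$\log\mathbf E|\hat\nu(\sigma\xi)|^2\le\sum_b\Big(\kappa wu_b-\sum_{j\in b}\min(\ell_j,u_b)\Big)+O(L^{1.85}).$$

By (3.4), each integral in (3.10) has mean at most $2^{-L^{1.9}+O(L^{1.85})}$. Jensen's inequality now proves (b). ∎

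**Lemma 7:** *For every $\sigma$ if $\rho=\rho_s$, and for almost every $\sigma$ if $\rho=1-\underline d$, there is a nonzero $\psi\in BL(\Omega)$, orthogonal to $BL(\pi\theta_2)$, such that the laws of $Y$ and $Y+\psi$ on $[-n,n]$ differ in norm by at most $3/4$ for all $n$.*

**Proof.** By Lemma 6, $\sum_L\sum_{|k|\le L^3}\epsilon_{L,k}(\sigma)<\infty$ for the stated $\sigma$, the sum being over large powers of two.

The derivative of the kernel of $S_k^{L/2}$ has $L^1$ norm $C2^{L/2}$. So adding the $k$th coordinate of $N_L$ changes $\mu$ by at most $2\epsilon_{L,k}+C2^{-L/2}$. Convolution with a probability measure does not increase the norm. Therefore the laws of $Y+T_L$ and $Y+T_{2L}$ differ by at most

$$\sum_{|k|\le L^3}\big(2\epsilon_{L,k}+C2^{-L/2}\big).$$

This holds for large $n$, and for every $n$ by passing to marginals.

These bounds are summable over $L$. For fixed $n$ we have $T_L\to0$ in probability, and the norm is lower semicontinuous under weak convergence. Hence there is $L_0$ such that the laws of $Y$ and $Y+T_{L_0}$ differ by at most $1/4$ for all $n$.

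Let $\psi$ be the inverse transform of a nonzero even cutoff supported in $\pi\theta_2<|\omega|<\pi\theta$. Let $t_j$ now be the standard deviations of $T_{L_0}$. As in (3.7), $\sum\psi(j)^2/t_j^2<\infty$. Scale $\psi$ so that this sum is at most $1/16$. By Pinsker's inequality, the laws of $T_{L_0}$ and $T_{L_0}+\psi$ differ by at most $1/4$. Passing through $Y$, $Y+T_{L_0}$, $Y+T_{L_0}+\psi$ and $Y+\psi$ proves the claim. ∎

**C. MISE:** Let $p_{L,k}(\sigma)$ be the probability, given $\sigma$, of the exceptional event in Lemma 3 or Lemma 4. The $s_k$ are orthonormal and $|c_k|\le\log L$. For $\|f\|\le\log L$, either estimate therefore satisfies

$$MISE\le\sum_{|k|>N}f(k)^2+(2N+1)2^{-2L/3}+4(\log L)^2\sum_{|k|\le L^4}p_{L,k}(\sigma).$$

For $\tilde f$, the sum of $\exp(L^{1/18})\sum_{|k|\le L^4}p_{L,k}(\sigma)$ over all large $L$ satisfying (2.2) has finite mean, so it is finite almost surely. Consequently, for every $\sigma$ in the case of $\hat f$ and for almost every $\sigma$ in the case of $\tilde f$,

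$$MISE\le\sum_{|k|>N}f(k)^2+\exp(-L^{1/20}),\qquad n\ge n_0(\sigma),\quad \|f\|\le\log L .\tag{3.11}$$

This tends to zero for every $f\in BL(\Omega)$.

Conversely, suppose that $\|f_n-f\|\to0$ in probability for every $f\in BL(\Omega)$, and take $\psi$ from Lemma 7. Consider the event $\int f_n\psi>\|\psi\|^2/2$. By dominated convergence, its probability tends to 0 when the signal is $\Phi$, and to 1 when the signal is $\Phi+\psi$. This contradicts Lemma 7.

The case $\theta=1>\rho$ follows by decreasing $\Omega$. For $\theta>1$, some nonzero signal vanishes at all sampling points. Finally, the classes $BL(\Omega)$ are nested, so the null sets for rational $\theta$ serve for all $\theta$. We have proved the following theorems.

**Theorem 1:** *In the model (1.3), let $P$ have finite variance. For every sequence $\sigma_j\in[1,2]$, restoration is possible if $\Omega\tau/\pi<\rho_a$ and impossible if $\Omega\tau/\pi>\rho_s$. In particular, if $P$ has a density, restoration is impossible for every fixed $\tau>0$.*

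**Theorem 2:** *In the model (1.3), let $P$ have finite variance and let $0<\eta\le1$. For almost every $\sigma\in[1,1+\eta]^{\mathbb Z}$, restoration is possible if*

$$\tau<(1-\underline d)\,\pi/\Omega,$$

*and impossible if $\tau>(1-\underline d)\,\pi/\Omega$.*

## 4. Rate of Convergence

To obtain a rate from (3.11) we need a condition on the tails of the signal. We use the decay on which the polynomial rates of [1] are based.

**Assumption 1:** $f\in BL(\Omega)$ and $|f(t)|\le M(1+|t|)^{-(r+1)}$, with fixed $M>0$ and $r\ge0$.

For $\hat f$ we have $N=\lfloor n/2\rfloor$ for large $n$. The same is true of $\tilde f$ if $\kappa>\overline d$. Indeed, with $m=\lfloor\sqrt n\rfloor$,

$$-\kappa L\le H(L)-\kappa L\le H(m)-\kappa m\le-cm,$$

so $L\ge c\sqrt n$. The last term of (3.11) is then at most $\exp(-cn^{1/40})$, and we obtain the following result.

**Theorem 3:** *The following bounds hold uniformly under Assumption 1.*

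*(a) If $\theta<\rho_a$, then $MISE(\hat f)=O(n^{-(2r+1)})$ for every $\sigma$.*

*(b) If $\overline d<\kappa<1-\theta$, then $MISE(\tilde f)=O(n^{-(2r+1)})$ for almost every $\sigma$.*

The rate obtained in [1], with a vanishing step and for arbitrary uncorrelated noise, is $n^{-(2r+1)/(2r+3)}$. For the noise laws in Theorem 3, a fixed step does as well in order as if there were no noise.

**Corollary 1:** *For fixed $\tau$, every estimate based on (1.3) has maximal MISE at least $cn^{-(2r+1)}$ under Assumption 1, even when $z_j\equiv0$.*

The proof is in the appendix.

## 5. Examples

The table gives the critical oversampling factor $\pi/(\Omega\tau)$. Restoration is possible above it and impossible below it.

| Noise law | Critical factor | Valid for |
|---|---|---|
| Discrete | $1$ | every $\sigma$ |
| Zero with probability $p>0$, otherwise with a density | $1/p$ | every $\sigma$ |
| Independent binary digits, each equal to 1 with probability $0.11$ | $\approx2.00$ | almost every $\sigma$ |
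| Middle-thirds Cantor law | $\approx2.71$ | almost every $\sigma$ |
| With a density | $\infty$ | every $\sigma$ |

In the third row the information dimension is the entropy of one digit, about $0.5$. In the fourth it is $\log2/\log3$. The third law has a continuous, strictly increasing distribution function on $[0,1]$, so restoration relies neither on exact samples nor on gaps in the support.

The next example shows why the converse needs a random signal.

**Corollary 2:** *Let $\sigma_j\equiv1$ and $\theta<1$. Let $P$ have density proportional to $|x|^{-1}(\log(1/|x|))^{-3/2}$ on $0<|x|<1/2$. Then the laws of $(y_j)_{j\in\mathbb Z}$ under any two distinct signals in $BL(\Omega)$ are mutually singular, yet restoration is impossible.*

The proof is in the appendix.

## 6. Concluding Remarks

Within the i.i.d. model, a fixed step never suffices for noise with a density, however irregular the density is. For almost every sequence of factors, some fixed step suffices exactly when $\underline d<1$. The factors can be produced by slightly attenuating each sample before the noise enters, since $y_j/\sigma_j=f(j\tau)/\sigma_j+z_j$.

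Two cases are not settled here. One is sampling exactly at the critical rate. The other is $\sigma_j\equiv1$ with a singular continuous component in $P$, where Theorem 1 only places the critical value of $\theta$ between $\rho_a$ and $\rho_s$. Averaging over $\sigma$ is needed in Lemma 4 and Lemma 6(b), and we do not know whether it can be avoided.

Our estimators use the exact noise law and ever finer digits of the data. We make no claim about their computational cost. By Theorem 1, adding any independent Gaussian component to the noise law makes restoration at a fixed step impossible.

## Appendix

**Proof of Corollary 1**

Choose a real Schwartz function $\phi\in BL(\Omega)$ and $h>0$ such that the translates $\phi(t-kh)$ are orthonormal. A dilated Meyer scaling function will do. For a small $a>0$ independent of $n$, all the signals

$$f(t)=an^{-(r+1)}\sum_{k=n}^{4n}x_k\phi(t-kh),\qquad |x_k|\le1,$$

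satisfy Assumption 1. Indeed, the sum is uniformly bounded, and it is $O(|t|^{-(r+1)})$ for $|t|>8nh$.

The conditions $f(j)=0$, $|j|\le n$, cut from the cube $[-1,1]^{3n+1}$ a central section of dimension at least $n$. An extreme point of this section has at least $n$ coordinates equal to $\pm1$. The corresponding signal has $\|f\|^2\ge a^2n^{-(2r+1)}$. Since $f$ and $-f$ generate the same data, every estimate has MISE at least $\|f\|^2$ at one of them. ∎

**Proof of Corollary 2**

Impossibility follows from Theorem 1. Let $g\ne0$ be the difference of two signals, and fix $k$ with $g(k)\ne0$. Put $A'=\{j:|g(j)|\ge2^{-L}\}$. If $|A'|\le L/(2C_1\log L)$, then Lemma 1 and (3.1) give

$$L^{-C_1w}2^{-L/2}|g(k)|\le2^{-L}+2^{-4L}\|g\|,$$

which fails for large $L$. Hence $|A'|\ge cL/\log L$.

The interval $[-2^{-2L},2^{-2L}]$ has $P$-measure at least $cL^{-1/2}$. Any translate of $P$ by at least $2^{-L}$ in absolute value gives it measure at most $C2^{-L}$. At each site of $A'$, the squared Hellinger distance between the two laws of $y_j$ is therefore at least $cL^{-1/2}$.

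The sum of these squared distances over all sites is at least $cL^{1/2}/\log L$ for every large $L$, so it is infinite. By Kakutani's criterion [5], product measures for which this sum diverges are mutually singular. ∎
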